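# Smoothing-based Optimization of Bounded, Decaying Objectives Reaches Zero Scale from Almost Every Initial Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Leordeanu and Hebert gave updates for the mean and the scale of a Gaussian, neither of which decreases the smoothed value of a non-negative function. They argued informally that the scale then tends to zero and the mean to an optimum. We examine both claims for the iteration with exact integrals. For every nonzero, bounded, measurable objective that vanishes at infinity, we prove that the scale tends to zero from almost every initial mean and covariance matrix. The objective need not be continuous, log-concave or generic. The second claim is false: in dimension at least two, the iteration can stall at non-stationary points of a Lipschitz, log-concave function from an open set of starts. A damped scale update repairs this. It keeps the growth property, and for the same objectives and almost every initial Gaussian, all accumulation points of the mean are stationary.

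## 1. Introduction

Smoothing-based optimization [17] maximizes a non-negative function $f$ by climbing its Gaussian scale space in position and scale. Theorem 1 of [17] says that neither the mean update nor the scale update, applied alone, decreases the smoothed function. Growth under simultaneous updates is now well understood through expectation-maximization (EM) [10, 2, 3]. Growth, however, does not show that the smoothing is ever removed. A run that converges at a positive scale has found only a critical point of a blurred function.

We strengthen the growth theorem to a theorem about the limit. If $f$ is bounded, measurable, nonzero and vanishes at infinity, the scale tends to zero from almost every initial Gaussian. With a damped scale update, every accumulation point of the mean is then stationary. If $f$ is also $C^3$ with nondegenerate critical points, the mean converges to a strict local maximum, with or without damping.

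Two restrictions apply throughout. We treat exact integrals, as does the theorem of [17]. Also, "almost every" includes the shape of the initial covariance, which stays fixed during the run. Our results thus cover the isotropic iteration of [17] as it stands in dimension one, and after almost every linear change of coordinates in higher dimensions.

## 2. Motivation

A run can fail because its scale does not shrink, or because it shrinks too fast.

### 2.1. Leaving the interior of scale space

The argument in [17] rests on the absence of local maxima at positive scale. Critical points there are saddles [15], and the generic singularities of Gaussian blurring are known [9]. But a degenerate saddle of a smooth function can attract an open set. The usual avoidance theorem [16] needs a direction of strictly positive curvature, and two equal bumps already produce a saddle without one (Section 4.1).

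Earlier convergence results do not meet this difficulty. Andrieu et al. [4] allow discontinuous objectives and find a subsequence along which the smoothed gradient vanishes, but they prescribe the variance schedule. Iwakiri et al. [12] use the scale derivative, but also force a geometric decrease of the scale. Wang et al. [21] prove that EM limit points are stationary for the smoothed objective, under a bound on the densities that excludes zero scale. For related iterations that learn a full covariance, collapse is known when $-\log f$ is strongly convex [8] and for quadratic objectives [13]. We know of no earlier collapse theorem for the exact self-adapted iteration on arbitrary measurable objectives.

We use two ideas. First, the smoothed function satisfies one heat equation for each entry of the covariance. This system is so overdetermined that, for almost every shape, all points with vanishing spatial gradient and Hessian are essentially one-dimensional. Second, near such a point the iteration cannot contract volume fast enough to absorb a set of positive measure.

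### 2.2. Keeping enough variance

The mean moves by the variance times the gradient of the logarithm of the smoothed function. If the variances are summable, the mean may stop on a slope. Premature convergence on sharp ridges is familiar for evolution strategies [6], and slowing the variance update is a known remedy in the cross-entropy method [14]. We use a learning rate that vanishes with the variance. The variances are then never summable, as in the schedules of [4], yet the scale remains free to grow.

## 3. Algorithm

Let $g(x;\mu,\Sigma)$ be the Gaussian density and put
$$F(\mu,\Sigma)=\int g(x;\mu,\Sigma)f(x)\,dx .$$
Write each covariance as $\Sigma=sS$ with $s>0$ and $\det S=1$. We call $S$ the *shape*. The *scale* $s$ corresponds to $\sigma^2$ in [17].

Call $x$ *stationary* if there is no vector $e$ such that $\partial_e f\ge f$ near $x$ in the sense of distributions. For bounded, locally Lipschitz $f$ this implies Clarke stationarity. Indeed, if $0$ is outside the Clarke subdifferential at $x$, then separation and upper semicontinuity give an $e$ with $e\cdot\nabla f\ge\sup f$ almost everywhere near $x$.

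**Theorem 1:** Let $f:\mathbb R^n\to[0,\infty)$ be bounded, measurable and not almost everywhere constant. Fix $\kappa\ge0$ and an initial Gaussian $(\mu_0,s_0S)$. Put $F_t=F(\mu_t,s_tS)$ and $|x|_S^2=x^TS^{-1}x$. Let $E_t$ be expectation under the density $g(x;\mu_t,s_tS)f(x)/F_t$, and apply the following updates simultaneously:

1. $\mu_{t+1}=E_tX$.
2. $s_{t+1}=s_t+\dfrac{s_t}{s_t+\kappa}(v_t-s_t)$, where $v_t=\frac1nE_t|X-\mu_t|_S^2$.

Then the following conclusions hold.

a) For every initial Gaussian,
$$\log\frac{F_{t+1}}{F_t}\ \ge\ \frac{|\mu_{t+1}-\mu_t|_S^2}{2s_{t+1}}+\frac n2\Big(\frac{s_{t+1}}{s_t}-1-\log\frac{s_{t+1}}{s_t}\Big)\ \ge\ 0 .$$

b) There is a null set of shapes, depending only on $f$ and empty if $n=1$, with this property. For every other $S$ and almost every $(\mu_0,s_0)$, the sequence $(\mu_t,s_t)$ has no accumulation point in $\mathbb R^n\times(0,\infty)$. If $f(x)\to0$ as $|x|\to\infty$, then for these starts $\mu_t$ is bounded and $s_t\to0$.

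Suppose now that $f(x)\to0$ as $|x|\to\infty$. For the same shapes and almost every $(\mu_0,s_0)$:

c) If $\kappa>0$, or if $f$ has a locally Lipschitz gradient, every accumulation point of $\mu_t$ is stationary. If in addition $f$ is log-concave, then $F_t\to\sup f$.

d) If $f$ is $C^3$ and its critical points in $\{f>0\}$ are nondegenerate, then $\mu_t$ converges to a strict local maximum of $f$.

The proofs are in the Appendix.

For $\kappa=0$ and $S=I$ these are the updates of [17]. Taking $\kappa>0$ requires no further integrals. Conclusion a is the standard EM bound [10, 2, 3], in the form that we need. Our contribution is Conclusions b–d, and chiefly b.

Conclusion b rests on a structural fact about scale space. The *order* of $(\mu,\Sigma)$ is the least $k\ge1$ for which some $k$-th derivative of $F$ in $\mu$ is nonzero there. A point of order at least 3 is *flat*.

**Theorem 2:** Let $f$ be bounded, measurable and not almost everywhere constant. For almost every shape $S$, the following holds. Whenever $(\mu_*,sS)$ is flat of order $k$, the function $F(\cdot,sS)-F(\mu_*,sS)$ and all its derivatives of order less than $k$ vanish on an affine hyperplane through $\mu_*$.

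In particular, if $n\ge2$ and $f\ge0$ vanishes at infinity, almost every shape has no flat points at all. For $n=1$, in contrast, every fixed point of the iteration is flat.

## 4. Examples

### 4.1. Exceptional starts

Let $f$ be the indicator of $\{1\le|x|\le2\}$ and let $\mu_0=0$. By symmetry $\mu_t=0$ for all $t$. Hence $v_t$, and with it $s_t$, is bounded away from zero. So "almost every $(\mu_0,s_0)$" cannot be replaced by "every" in Conclusion b, for any shape.

For $n=1$ we have $1<v_t<4$, and the intermediate value theorem gives a fixed point $(0,s)$. There $EX^2=s$, and $(X^2-1)(4-X^2)\ge0$ gives $EX^4\le5s-4<3s^2$. The first three $\mu$-derivatives of $F$ therefore vanish, and the fourth is negative. By the heat equation, the Hessian of $F$ in $(\mu,s)$ is negative semidefinite. Theorem 1 covers this point, while strict saddle theorems do not.

### 4.2. Stalling on a ridge

Damping cannot be dropped from Conclusion c for non-smooth objectives.

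**Proposition 3:** Let $n\ge2$ and $\kappa=0$. Write $x=(x_1,y)$ and put
$$f(x)=\exp\big(-|x_1|-\varepsilon\sqrt{1+|y|^2}\big).$$
If $\varepsilon>0$ is small, there is an open set of initial Gaussians, containing isotropic ones, from which $s_t\to0$ and $\mu_t$ converges to a non-stationary point.

This $f$ is Lipschitz and log-concave, and vanishes at infinity. With any $\kappa>0$, Conclusion c gives $F_t\to\max f$ from almost every initial Gaussian.

## 5. Conclusions

For nonzero, bounded objectives that vanish at infinity, the exact iteration of [17] removes its own smoothing from almost every initial Gaussian. With damping, its accumulation points are also stationary, however irregular the objective. We have not shown that Conclusion b holds for every shape when $n\ge2$. For a prescribed shape, such as $S=I$, our proof applies whenever the conclusion of Theorem 2 holds for that shape. The effect of Monte Carlo error also remains to be studied.

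## 6. Appendix

The function $F$ is real analytic, and positive under the hypotheses of Theorem 1. Gaussian convolution is injective on bounded functions, so $F(\cdot,\Sigma)$ is never constant and every point has finite order. For symmetric $B$, $F$ satisfies the *heat system*
$$\tfrac{d}{d\epsilon}F(\mu,\Sigma+\epsilon B)\big|_{\epsilon=0}=\tfrac12\operatorname{tr}(B\nabla^2F).\tag{1}$$
Unless marked otherwise, $\nabla$ and $\Delta$ act on $\mu$. The letters $c,C$ denote positive constants that may change from line to line.

Except in Appendices B and F, we substitute $f\circ S^{1/2}$ for $f$ and so assume $S=I$. Put $z=(\mu,s)$, $u(z)=F(\mu,sI)$, $L=\log u$ and $\eta=s/(s+\kappa)$. Then $u_s=\frac12\Delta u$. Differentiating under the integral gives $\nabla L=(EX-\mu)/s$ and $L_s=n(v-s)/(2s^2)$. The iteration is therefore the analytic map
$$T(z)=z+G\,\nabla_zL,\qquad G=\operatorname{diag}(sI,\ 2\eta s^2/n).\tag{2}$$

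### 6.1. Appendix A: Proof of Theorem 1, Conclusion a

Let $(\mu',s')=T(\mu,s)$, with Gaussian densities $g'$ and $g$. Jensen's inequality and the identity $E|X-\mu'|^2=nv-|\mu'-\mu|^2$ give
$$L(Tz)-L(z)=\log E\frac{g'}g\ \ge\ E\log\frac{g'}g=\frac{|\mu'-\mu|^2}{2s'}+\frac n2\Big(\frac vs-\frac v{s'}-\log\frac{s'}s\Big).$$
Since $s'$ lies between $s$ and $v$, we have $(v-s')(1/s-1/s')\ge0$. So we may replace $v$ by $s'$ in the lower bound. ∎

### 6.2. Appendix B: Proof of Theorem 2

We begin with a uniqueness lemma.

**Lemma 4:** Let $W$ be an analytic solution of (1) near $(0,\Sigma)$. Suppose that $W$ and $\nabla W$ vanish along a smooth family $(\mu(r),\Sigma+B(r))$, with $\mu(0)=0$ and $B(0)=0$. Put
$$\mathcal E(r,\xi)=\mu(r)\cdot\xi+\tfrac12\xi^TB(r)\xi .$$
Suppose that the variables $r_a$ and $\xi_i$ have positive integer weights such that:

(i) The Taylor series of $\mathcal E$ is $\sum_a r_aq_a(\xi)$ plus monomials whose weight in $\xi$ is less than their weight in $r$. Each $q_a$ is weighted homogeneous, of the same weight as $r_a$.

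(ii) Every polynomial in $\xi$ is congruent to an affine one modulo the ideal generated by the $q_a$.

Then $W(\cdot,\Sigma)=0$ near $0$.

*Proof.* For a polynomial $Q(\xi)$ let $\Lambda(Q)=Q(\nabla)W(0,\Sigma)$. Let $A\in\{1,\xi_1,\xi_2,\dots\}$. By (1), the Taylor series in $r$ of $A(\nabla)W$ along the family is $\Lambda(Ae^{\mathcal E})$, taken coefficientwise. This series is zero.

By (i), the coefficient of $r^\gamma$ in $e^{\mathcal E}$ is $q^\gamma/\gamma!$ plus terms of lower weight. So $\Lambda(Aq^\gamma)$ equals the value of $\Lambda$ on a polynomial of lower weight than $Aq^\gamma$.

Taking homogeneous components in (ii) and inducting on the weight, we see that the products $Aq^\gamma$ of a given weight span all weighted homogeneous polynomials of that weight. A second induction gives $\Lambda=0$, and analyticity finishes the proof. ∎

Theorem 2 is trivial for $n=1$, so let $n\ge2$. The points of order $k$ form a semianalytic set, hence a countable union of analytic submanifolds [7]. By Sard's theorem, almost every $S$ is a regular value of $(\mu,\Sigma)\mapsto\Sigma/(\det\Sigma)^{1/n}$ on all these submanifolds, for all $k\ge3$.

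Fix such an $S$ and a flat point $p$ of order $k$ above it. A local section of this submersion is a connected manifold
$$Y=\{(\mu(\Sigma),\Sigma):\Sigma\in\mathcal H\}$$
through $p$. Its points have order $k$, and $\mathcal H$ is a hypersurface in the space of symmetric matrices. By (1), $dF=0$ on $Y$. Thus $W=F-F(p)$ vanishes on $Y$ with all its $\mu$-derivatives of order less than $k$.

*Step 1: the normal to $\mathcal H$ has rank one.* Let $|\alpha|=k-2$ and differentiate $\partial^\alpha W=0$ along $Y$. The derivatives of order $k-1$ vanish, so (1) shows that $\nabla^2\partial^\alpha W$ is normal to $\mathcal H$.

Let $P$ be the degree $k$ Taylor term of $W$ in $\mu$ at a point of $Y$, and let $N$ be the unit normal. We have shown that $\nabla^2P(x)=h(x)N$, where $h\ne0$ is homogeneous of degree $k-2\ge1$. Symmetry of third derivatives gives $N_{jl}\,\partial_ih=N_{il}\,\partial_jh$. So all columns of $N$ are parallel. Up to sign, $N=\ell\ell^T$, and $P$ is a multiple of $(\ell\cdot x)^k$. After shrinking $\mathcal H$, we may take $\ell=\ell(\Sigma)$ to be a smooth unit vector.

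*Step 2: if $\Sigma\in\mathcal H$ and $B$ is small with $B\ell=0$, then $\Sigma+B\in\mathcal H$ and $\ell(\Sigma+B)=\ell(\Sigma)$.* This is the classical ruling of a hypersurface with degenerate Gauss map. The Weingarten map $dN$ is self-adjoint, and its values have the form $\ell e^T+e\ell^T$. A symmetric matrix that annihilates $\ell$ is tangent to $\mathcal H$ and orthogonal to all these values. It therefore lies in the kernel of $dN$.

Put $\Pi=I-\ell\ell^T$. It follows that $\ell$ is constant along the integral curves of the tangent field $\Pi B\Pi$. The integral curve through $\Sigma$ is thus $\Sigma+\epsilon B$.

*Step 3: at each point of $\mathcal H$, $\ell\cdot d\mu(B)=0$ whenever $B\ell=0$.* Choose coordinates with $\mu=0$ and $\ell=e_1$ at this point. Parametrize $\mathcal H$ by the entries $r_{ij}$ of the increment of $\Sigma$, where $i\le j$ and $(i,j)\ne(1,1)$. The remaining entry is a function $\psi(r)$ with $d\psi(0)=0$. By Step 2, $\psi$ vanishes when all the $r_{1j}$ vanish.

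Give $\xi_1$ weight 2, the other $\xi_i$ weight 1, and $r_{ij}$ the weight of $\xi_i\xi_j$. Each monomial of $\psi$ has weight at least 5, while $\xi_1^2$ has weight 4. So (i) holds, with
$$q_{1j}=\xi_1\xi_j,\qquad q_{ij}=c_{ij}\xi_i\xi_j+\nu_{ij}\xi_1\qquad(i,j\ge2),$$
where $c_{ij}\in\{\frac12,1\}$ and $\nu_{ij}=\partial\mu_1/\partial r_{ij}(0)$.

Suppose that some $\nu_{ij}\ne0$. Then the ideal contains $\xi_1q_{ij}-c_{ij}\xi_jq_{1i}=\nu_{ij}\xi_1^2$. Every quadratic monomial is now congruent to an affine polynomial, which gives (ii) by induction on the degree. Lemma 4 makes $F(\cdot,\Sigma)$ constant, a contradiction. Hence all $\nu_{ij}$ vanish.

*Step 4: the hyperplane.* Write $\mu=(x,y)\in\mathbb R\times\mathbb R^{n-1}$, with $p=(0,\Sigma)$ and $\ell=e_1$. Let $D$ be a small symmetric matrix of size $n-1$. By Steps 2 and 3, $Y$ contains a point with covariance $\Sigma+\operatorname{diag}(0,D)$ and mean $(0,y(D))$, and $\ell=e_1$ there. For $0\le i<k$ put
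$$W_i(y,D)=\partial_x^iW\big((0,y),\ \Sigma+\operatorname{diag}(0,D)\big).$$
This solves the heat system in $n-1$ variables. It vanishes with its $y$-gradient at $(y(D),D)$. For $i=k-1$, this uses that $P$ is a multiple of $x^k$.

Apply Lemma 4 with weight 1 for each $\xi_j$ and weight 2 for each entry of $D$. Up to constants, the $q_a$ are all the quadratic monomials, so (i) and (ii) hold. Hence $W_i(\cdot,0)=0$ near $0$, and everywhere by analyticity. ∎

### 6.3. Appendix C: Proof of Theorem 1, Conclusion b

Fix a shape for which the conclusion of Theorem 2 holds, and normalize it to $I$.

**Reduction to a local statement.** Suppose that an orbit $z_t$ accumulates at a point $p$ of positive scale. We show, as in [1], that it converges to $p$. Near $p$, Conclusion a and (2) give
$$L(Tz)-L(z)\ge c|Tz-z|^2\ge c|Tz-z|\,|\nabla_zL|.$$
Since $e_t=L(p)-L(z_t)$ decreases to $0$, the point $p$ is fixed. The Łojasiewicz inequality for analytic functions gives $|\nabla_zL|\ge c|L-L(p)|^{1-\gamma}$ near $p$, for some $\gamma\in(0,1)$. By concavity, $e_t^\gamma-e_{t+1}^\gamma\ge c|z_{t+1}-z_t|$ while $z_t$ is near $p$. Summing shows that an orbit that comes close enough to $p$ stays close and has finite length. Thus $z_t\to p$.

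At a fixed point, put $Z=X-\mu$. Differentiation of the updates gives
$$DT\cdot G=\operatorname{Cov}\big(Z,\ \eta|Z|^2/n\big)+\operatorname{diag}\big(0,\ 2\eta(1-\eta)s^2/n\big),$$
where the first term is the covariance matrix of a vector in $\mathbb R^{n+1}$. It is positive definite because $X$ has a density. So $\det DT>0$ at each fixed point. If a fixed point exists, the analytic function $\det DT$ is therefore nonzero almost everywhere, and preimages of null sets under $T$ are null.

The fixed points of each order can be covered by countably many of any given neighborhoods of them. It thus suffices to prove the following.

**Claim.** Each fixed point $p$, of order $k$, has a neighborhood $U$ with this property: the points whose orbit stays in $U$ and converges to a point of order $k$ in $U$ form a null set.

**Strict saddles.** At $p$ we have $\nabla u=0$ and $\Delta u=0$, so $k\ge2$. If $\nabla_z^2u(p)$ has a positive eigenvalue, then $DT(p)=I+G\nabla_z^2u/u$ has an eigenvalue greater than 1. The center-stable manifold theorem for local diffeomorphisms [20, Theorem III.7] then places all orbits that stay near $p$ in a $C^1$ submanifold of positive codimension. This proves the Claim for such $p$. It covers $k=2$, since a nonzero symmetric matrix of trace zero has a positive eigenvalue.

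**Expansion at a flat point.** Let $k\ge3$. Use orthonormal spatial coordinates $(x,y)$ centered at $p$, such that $x=0$ is the hyperplane of Theorem 2. If $n=1$ there is no $y$. Put
$$\tau=s-s(p),\qquad w=u-u(p),\qquad\rho=(x^2+|\tau|)^{1/2}.$$
As in the theory of multiple zeros of parabolic equations [5], we expand in the heat polynomials $H_j(x,\tau)=e^{\tau\partial_x^2/2}x^j$. They satisfy
$$H_{j+1}=xH_j+j\tau H_{j-1},\qquad\partial_xH_j=jH_{j-1},\qquad\partial_\tau H_j=\tbinom j2H_{j-2}.$$
Theorem 2 and the identity $\partial_x^i\partial_\tau^jw=2^{-j}\partial_x^i\Delta^jw$ give
$$w=a(y)H_k(x,\tau)+R,\qquad a(0)\ne0.\tag{3}$$
Here $R$ is a convergent series in the monomials $x^i\tau^j$ with $i+2j>k$, with coefficients analytic in $y$.

Choose a small bounded $U$ on which $a$ is bounded away from zero, $T$ is injective and $\det DT>0$. Up to nonzero factors, $\partial_x^{k-1}w$ and $\partial_x^{k-2}w$ are $x+O(\rho^2)$ and $x^2+\tau+O(\rho^3)$. They cannot both vanish for small $\rho>0$. So the points of order $k$ in $U$ are exactly those with $\rho=0$. These points are fixed, and $w=0$ on them.

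If $k=3$, then $w_{xx}(p)=0\ne w_{x\tau}(p)$. If $k=4$ and $a>0$, then $w_{\tau\tau}(p)>0$. Both cases are strict saddles. We may therefore assume that $k\ge5$, or that $k=4$ and $a<0$.

Write $\delta$ for the increment in one step. By (2), $\delta\mu=\alpha\nabla w$ and $\delta\tau=\beta w_\tau$, with $\alpha,\beta$ positive and analytic. Hence
$$\delta x=O(\rho^{k-1}),\qquad\delta\tau=\tbinom k2\beta aH_{k-2}+O(\rho^{k-1}).\tag{4}$$
The spatial block of $DT-I$ is $O(\rho^{k-2})$, and the mixed blocks are $O(\rho^{k-3})$. Since $2k-6\ge k-2$,
$$\det DT=1+\beta w_{\tau\tau}+O(\rho^{k-2}).\tag{5}$$

**A volume bound.** The function
$$\varphi=(|x|+|\tau|)^{-1}+\rho^{-5/2}$$
is integrable on $U$. Put $J_t(z)=\det DT^t(z)$. Each non-fixed point has a neighborhood $V$ with $\sup_Vu<\inf_{T(V)}u$. Let $K$ be the set of points of $V$ whose orbit stays in $U$. By injectivity and growth, the sets $T^t(K)$ are disjoint. Therefore
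$$\int_K\sum_tJ_t(z)\varphi(T^tz)\,dz=\sum_t\int_{T^t(K)}\varphi\le\int_U\varphi<\infty .$$
So almost every non-fixed point whose orbit stays in $U$ satisfies
$$\sum_tJ_t\,\varphi(z_t)<\infty.\tag{6}$$

We prove the Claim by showing that (6) fails for *every* nonconstant orbit in $U$ that converges to a point of $U$ with $\rho=0$. By injectivity such an orbit never reaches a fixed point. So $\rho_t>0$ and $w(z_t)<0$. All estimates below are for large $t$.

**The case $k=4$, $a<0$.** Put $h=x^2+\tau$, so that $H_4=3h^2-2x^4$. From $w<0$ we get $3h^2\ge2x^4-C\rho^5$. Since $|h|\le\rho^2\le|h|+2x^2$, this gives $|h|\asymp\rho^2$.

By (4), $h_{t+1}/h_t\to\lambda=1+6a\beta$, evaluated at the limit point. By (5), $\lambda$ is also the value of $\det DT$ there, so $0<\lambda<1$. Both $J_t$ and $\rho_t^2$ are thus $\lambda^{t+o(t)}$. Hence $J_t\rho_t^{-5/2}\to\infty$, and (6) fails.

**The case $k\ge5$.** The points $\omega_t=(x_t/\rho_t,\tau_t/\rho_t^2)$ lie on the closed curve $x^2+|\tau|=1$. We first show that they converge.

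By (4), $\omega_{t+1}-\omega_t\to0$, so their limit set is connected. It lies in $\{aH_k\le0\}$. The polynomial $H_k$ takes both signs, since $H_k(x,-1)$ is a Hermite polynomial. So the sequence eventually avoids an open arc.

Consider a closed arc on which $x\ne0$ and $H_{k-2}\ne0$. There $\theta=\tau/x^2$ is a coordinate, and (4) shows that
$$\delta\theta\text{ has a fixed sign},\qquad|\delta\theta|\ge c\rho^{k-4}.\tag{7}$$
If the limit set were not a point, it would contain such an arc in its interior. Being unable to go around the curve, the sequence would cross that arc infinitely often in both directions, contrary to (7). So $\omega_t\to\omega=(\hat x,\hat\tau)$.

If $\hat x\ne0$ and $H_{k-2}(\omega)\ne0$, then $\theta_t$ converges, and (7) gives $\sum\rho_t^{k-4}<\infty$. Then $\delta x/x=O(\rho^{k-2})$ is summable, which contradicts $x_t\to0$. Three possibilities remain.

*(I) $\hat x\ne0$ and $H_{k-2}(\omega)=0$.* Then $\hat\tau\ne0$, and the recurrence gives
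$$H_k(\omega)=-(k-2)(k-3)\hat\tau^2H_{k-4}(\omega).$$
Moreover $H_{k-4}(\omega)\ne0$. Otherwise $H_{k-3}(\omega)=0$ as well, and the recurrence, run downward, would give $H_0=0$. Since $aH_k(\omega)\le0$, we get $aH_{k-4}(\omega)>0$. So $w_{\tau\tau}\ge c\rho^{k-4}$, and $\det DT\ge1$ by (5). Thus $J_t$ is bounded below, and (6) fails.

In the other two cases $\hat x=0$. Then $x^2=o(|\tau|)$, the sign of $\tau$ is eventually fixed, and $\delta\tau/\tau\to0$.

*(II) $\hat x=0$ and $k=2j$.* Let $A\ne0$ be the coefficient of $\tau^j$ in (3) at the limiting value of $y$. Then
$$w_\tau=(jA+o(1))\tau^{j-1},\qquad w_{\tau\tau}=(j(j-1)A+o(1))\tau^{j-2}.$$
So $\delta\log|\tau|$ has a fixed sign, and $\log\det DT=(j-1+o(1))\,\delta\log|\tau|$. Summing gives $J_t=|\tau_t|^{j-1+o(1)}$. Consequently
$$J_t\rho_t^{-5/2}\ge|\tau_t|^{j-2}\ge c\,\big|\delta\log|\tau_t|\big|.$$
The right side is not summable because $\tau_t\to0$. So (6) fails.

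*(III) $\hat x=0$ and $k=2j+1$.* Let $A\ne0$ and $B$ be the limiting coefficients of $x\tau^j$ and $\tau^{j+1}$ in (3). Then
$$\begin{aligned}w_x&=(A+o(1))\tau^j,\\ w_\tau&=(jA+o(1))x\tau^{j-1}+((j+1)B+o(1))\tau^j,\\ w_{\tau\tau}&=(j(j-1)A+o(1))x\tau^{j-2}+(j(j+1)B+o(1))\tau^{j-1}.\end{aligned}$$
Thus $x_t$ tends to $0$ strictly monotonically, with $|\delta x|\asymp|\tau|^j$ and $Ax\tau^j<0$.

We also have $|\delta(\tau^2)|\le C|\delta x|(|x|+|\tau|)$. Put $M_t=\sup_{i\ge t}|\tau_i|$. Summing from $t$ to infinity gives $M_t^2\le C|x_t|(|x_t|+M_t)$, and so $|\tau_t|\le C|x_t|$. With this bound, (5) yields
$$\begin{aligned}\log\det DT-j\,\delta\log|\tau|&=\beta\big(w_{\tau\tau}-jw_\tau/\tau\big)+o(|x||\tau|^{j-2})\\&=-(j\beta+o(1))\,Ax\tau^{j-2}>0.\end{aligned}$$
Hence $J_t\ge c|\tau_t|^j\ge c|\delta x_t|$, and $J_t\varphi(z_t)\ge c|\delta x_t|/|x_t|$. This is not summable, because $|x_t|$ decreases strictly to $0$. So (6) fails, and the Claim is proved.

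**End of the proof.** Almost every orbit therefore has no accumulation point at positive scale. If $f$ vanishes at infinity, then $u\to0$ as $|\mu|+s\to\infty$. Since $u(z_t)\ge u(z_0)>0$, every orbit is then bounded, and almost every orbit has $s_t\to0$. The exceptional initial Gaussians form a Borel set, so by Fubini's theorem it is null in $(\mu_0,\Sigma_0)$. ∎

### 6.4. Appendix D: Proof of Theorem 1, Conclusion c

Take a bounded orbit with $s_t\to0$. Since $L$ is bounded above, Conclusion a gives
$$s_{t+1}/s_t\to1,\qquad\sum_ts_t|\nabla L(z_t)|^2<\infty.\tag{8}$$

We have $s_{t+1}\ge s_t(1-Cs_t)$. For $\kappa>0$ this follows from $v_t\ge0$, with $C=1/\kappa$. If $\nabla f$ is locally Lipschitz, it follows from (2), because $L_s=\Delta u/(2u)$ is bounded along the orbit. If $\sum s_t$ were finite, this inequality would keep $s_t$ away from zero. Hence $\sum s_t=\infty$.

We pass from smoothed gradients to stationarity in the spirit of [11]. Suppose that $\bar x$ is an accumulation point and that $\partial_ef\ge f$ on the ball $B(\bar x,3r)$. Let $\chi\ge0$ be a smooth cutoff supported in this ball and equal to 1 on $B(\bar x,2r)$. Test the inequality against $\chi g(\cdot;\mu,sI)$. The remainder $(1-\chi)g$ and its gradient tend to zero in $L^1$ as $s\to0$, uniformly for $\mu\in B(\bar x,r)$. So $\partial_eu\ge u-o(1)$ there.

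Since $u(z_t)\ge u(z_0)$, we get $|\nabla L(z_t)|\ge c$ whenever $t$ is large and $\mu_t\in B(\bar x,r)$. At these times, (2), (8) and Conclusion a give
$$|\delta\mu_t|\ge cs_t,\qquad L(z_{t+1})-L(z_t)\ge c|\delta\mu_t|.$$
Start at a late time with $\mu_t\in B(\bar x,r/2)$. As $L(z_t)$ converges, the second inequality keeps the mean in $B(\bar x,r)$ forever and makes its path length finite. The first inequality then contradicts $\sum s_t=\infty$. So $\bar x$ is stationary.

If $f$ is log-concave, then $L(\cdot,s)$ is concave, since convolution preserves log-concavity [19]. Thus, for every $x$,
$$L(z_t)\ge L(x,s_t)-|\nabla L(z_t)|\,|x-\mu_t|.$$
By (8) and $\sum s_t=\infty$, the gradient tends to zero along a subsequence. So $\lim F_t\ge f(x)$ for every $x$ in the interior of $\{f>0\}$, where $f$ is continuous. By log-concavity, the supremum over these $x$ is $\sup f$. ∎

### 6.5. Appendix E: Proof of Theorem 1, Conclusion d

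Along a bounded orbit with $s_t\to0$, all accumulation points of $\mu_t$ are critical, with value $\lim F_t>0$. They are therefore isolated. Since $\delta\mu_t\to0$ by (8), the mean converges.

There are countably many possible limits. Fix one, $x_*$, at which $H=\nabla^2\log f$ has a positive eigenvalue. We must show that the orbits tending to $(x_*,0)$ start in a null set. A result of this kind for prescribed vanishing steps is in [18]. Our step depends on the orbit, and we use a standard invariant cone argument.

Use the coordinates $(\mu,\log s)$. In them, $T$ adds $s\nabla L$ to $\mu$ and $\log(1+2\eta sL_s/n)$ to $\log s$. As $(\mu,s)\to(x_*,0)$, the spatial derivatives of $u$ up to order three converge to those of $f$, and those of order four are $O(s^{-1/2})$. Hence $\nabla L\to0$ and $sL_{ss}\to0$, while $L_s$ and $\nabla L_s$ converge. It follows that
$$DT=I+s(M+o(1)),\qquad M=\begin{pmatrix}H&0\\b^T&m\end{pmatrix},\qquad m=\eta(0^+)\frac{\Delta f(x_*)}{nf(x_*)},$$
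for some vector $b$. In particular $\det DT\not\equiv0$, so preimages of null sets are null.

If $m>0$, then $s$ increases near $(x_*,0)$, and no orbit converges there. So let $m\le0$. The eigenvalues of $M$ are real. Split $\mathbb R^{n+1}=V_+\oplus V_-$ into the generalized eigenspaces for the positive and the non-positive eigenvalues. Then $V_+\ne0$, and $V_-$ contains the $\log s$ axis. Choose $\gamma>0$ and inner products such that $\langle Md,d\rangle\ge3\gamma|d|^2$ on $V_+$ and $\langle Md,d\rangle\le\gamma|d|^2$ on $V_-$.

The set $U=\{|\mu-x_*|<r,\ s<r\}$ is convex in these coordinates. Integrate $DT$ along the segment between two points of $U$ with difference $d$. Their images have difference $d'=(I+\epsilon(M+R))d$, where $0<\epsilon<r$ and $\|R\|\to0$ uniformly as $r\to0$. For small $r$, therefore,
$$|d_+|\ge|d_-|\quad\Longrightarrow\quad|d'_+|\ge(1+2\gamma\epsilon)|d_+|\ge|d'_-|.$$

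Take two distinct starting points whose orbits stay in $U$ and tend to $(x_*,0)$. The component $d_+$ depends only on the difference of the means, so it tends to zero. By the implication above, the initial difference must satisfy $|d_+|<|d_-|$. All such starting points thus lie in a Lipschitz graph over $V_-$, which is null. Taking preimages under the iterates of $T$ completes the proof. ∎

### 6.6. Appendix F: Proof of Proposition 3

Put $V=-\log f$, $\sigma=\sqrt s$ and $X=\mu+\sigma Z$. Integration by parts gives, for one step,
$$\mu'-\mu=-\sigma^2S\,E\nabla V(X),\qquad\frac{s'}s=1-\frac\sigma nE[Z\cdot\nabla V(X)].$$
For $\varepsilon\le1$ the function $V$ is 2-Lipschitz. So, as $\sigma\to0$ and $S\to I$, the density of $Z$ tends to the standard normal density in $L^1((1+|z|)dz)$, uniformly in $\mu$ and $\varepsilon$. Also $\nabla V=\operatorname{sgn}(x_1)e_1+O(\varepsilon)$.

Write $\mu=(\zeta\sigma,y)$, and let $\Phi$ be the normal distribution function. We obtain
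$$\mu'-\mu=-\sigma^2\big((2\Phi(\zeta)-1)e_1+o(1)\big),\qquad\sigma'=\sigma-\frac{\sigma^2}n\big(\Phi'(\zeta)+o(1)\big),$$
uniformly in $\mu$ as $(\varepsilon,\sigma,S)\to(0,0,I)$.

Take $\varepsilon$, $\sigma_*$ and $\|S-I\|$ small, and consider the wedge $|\zeta|\le1$, $\sigma\le\sigma_*$. There $\sigma'\le\sigma-c\sigma^2$ and $|\mu'-\mu|\le2\sigma^2$.

The wedge is invariant. For $|\zeta|\le0.9$ this holds because both increments are $O(\sigma^2)$. For $0.9\le|\zeta|\le1$, the distance $|\zeta|\sigma$ to the ridge falls by at least $0.6\sigma^2$, while $\sigma$ falls by at most $0.2\sigma^2$.

An orbit that starts in the wedge therefore has $\sum\sigma_t^2\le\sigma_*/c$. So $s_t\to0$, and $\mu_t$ converges after traveling a distance of at most $2\sigma_*/c$. If $|y_0|>2\sigma_*/c$, the limit has $y$-component $\bar y\ne0$. Near this limit, the derivative of $\log f$ in the direction $(0,-\bar y)$ is bounded below by a positive constant. The limit is therefore not stationary. These initial conditions contain an open set that meets $S=I$. ∎
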